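# Two Walks, One Gap: Kac's Unitary Walk and Two-Particle KMP on Every Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a connected weighted graph on $d$ vertices, Kac's walk on $\mathrm U(d)$ applies Haar-random $2\times2$ unitaries along its edges. We prove that its spectral gap, taken over all representations of $\mathrm U(d)$, equals that of the Kipnis–Marchioro–Presutti (KMP) chain with two particles on the same graph. This settles the graph case of a conjecture of Alon and Puder. For connected hypergraphs with $d\ne4$, we show that the gap is the smaller of the two-particle KMP gap and the gap of the block shuffle on permutations.

The proof reduces any permutation-symmetric system of pairwise heat-bath updates to a quadratic form on pairs of vertices. The same reduction determines the gap of Kac's walk on $\mathrm{SO}(d)$ on every connected graph with $d\neq4$, and the exact $L^2$ rate of the parallel Kac's walk for even $d\ge6$. It also shows that heat-bath exchange with any common log-concave single-site density has exactly the random-walk gap on all sufficiently large lattice boxes.

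## 1 Introduction

Aldous's conjecture, proved by Caputo, Liggett and Richthammer [CLR10], says that random transpositions along the edges of a weighted graph relax exactly as fast as a single random walker. It is natural to ask which other large systems have a spectral gap that can be read off from one or two particles. We study this question for Kac's walk [Kac56], in which transpositions are replaced by random rotations of two coordinates.

On the complete graph the answer is classical. Janvresse [Jan01] found the order of the gap on the sphere. Carlen, Carvalho and Loss [CCL03] and Maslen [Mas03] computed it exactly, on the sphere and on $\mathrm{SO}(d)$. Caputo [Cap08] showed that such computations reduce to three sites, and Sasada [Sas13] obtained the order of the gap for binary collision processes on lattices.

More is known about the KMP process [KMP82], which redistributes energy or particles uniformly along edges. On every graph, its gap is at least $2/3$ of the random-walk gap, by Kim, Quattropani and Sau [KQS25]. It is already attained with two particles, by Caputo, Quattropani and Sau [CQS26]. These results rely on the duality properties of KMP.

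The two processes are closely linked. Chen, Liu, Qin, Schulman, Song, Yao and Zhao [CLQ+26] reduce the parallel Kac twirl on the symmetric subspace to a KMP chain and use this to bound its convergence time. They ask what happens in the other Schur–Weyl sectors, and under other redistribution laws. Alon and Puder [AP26] conjectured that, on every weighted hypergraph, Kac's walk on the whole group $\mathrm U(d)$ has the gap of two-particle KMP. They proved this in special cases, including mean-field weights.

We prove the conjecture for all graphs. Our method needs no duality for the system under study, so it also applies to other redistribution laws.

### 1.1 Main Results

Let $\mathrm{gap}_{\rm Kac}$ be the gap of Kac's walk on $L^2(\mathrm U(d))$, and let $\mathrm{gap}_{\rm KMP}$ be that of the two-particle KMP chain. Let $\mathrm{gap}_{\rm Sh}$ be the gap of the block shuffle, which applies a uniformly random permutation to each updated edge or hyperedge.

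**Theorem 1.1** (See Theorem 5.2). *On every connected weighted graph,*
$$\mathrm{gap}_{\rm Kac}=\mathrm{gap}_{\rm KMP}.$$
*On every connected weighted hypergraph with $d\ne4$ vertices, $\mathrm{gap}_{\rm Kac}=\min\{\mathrm{gap}_{\rm KMP},\mathrm{gap}_{\rm Sh}\}$.*

On graphs, a chain with $\binom{d+1}2$ states therefore determines the gap of a walk on a Lie group. For the Kac twirl on any number $t\ge2$ of copies, the slowest mode lies in the symmetric subspace (Corollary 5.3). For $d\neq4$, the hypergraph formula reduces the rest of the Alon–Puder conjecture to Caputo's conjecture that block shuffles have the one-particle gap (see [AKP25]).

Theorem 1.1 follows from a comparison principle that extends Caputo's three-site reduction from the complete graph to arbitrary graphs. Here KMP($\alpha$) is the variant of KMP with $\mathrm{Beta}(\alpha,\alpha)$ splitting.

**Theorem 1.2** (Informal version of Theorem 4.3). *Let $0<\alpha\le1$. Consider a permutation-symmetric system of pairwise heat-bath updates in which disjoint updates commute. Suppose its gap on a triangle is at least $\frac{3\alpha+1}{2\alpha+1}$. Then its gap on every connected weighted graph is at least that of two-particle KMP($\alpha$), provided $d\ne4$ or $\alpha=1$.*

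Taking $\alpha=1/2$ determines the gap on $\mathrm{SO}(d)$ for $d\neq4$ (Theorem 5.4). A related argument gives the exact $L^2$ rate of the parallel Kac's walk for even $d\ge6$ (Proposition 5.5).

Finally, Aldous's identity itself holds for many systems once the graph is far from an expander. Let $\gamma$ be the random-walk gap and $\bar R$ the mean effective resistance. These always satisfy $\gamma\bar R\le1$.

**Theorem 1.3** (Informal version of Theorem 6.2 and Corollary 6.4). *Suppose a permutation-symmetric system of pairwise heat-bath updates has gap at least $\mu d$ on the complete graph. Then on every connected weighted graph its gap is at least $\min\{\gamma,\ \mu/(3\bar R)\}$. In particular, heat-bath exchange with any common log-concave density has gap exactly $\gamma$ whenever $\gamma\bar R\le1/18$.*

For the path, this identity with convex potentials is due to Caputo, Labbé and Lacoin [CLL22], who use an order on configurations that is special to one dimension. Theorem 1.3 covers large boxes in every dimension.

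### 1.2 Proof Overview

**Separating the shuffle.** A heat-bath update of two sites also symmetrizes them. The generator is therefore the shuffle generator plus a nonnegative remainder. By [CLR10], the shuffle alone is fast enough on all vectors orthogonal to the permutation-invariant ones. The difficulty is that the remainder couples the invariant vectors to the others.

**One test vector per edge.** Given the vector whose energy we want to bound, we use its invariant part to construct one unit vector $\omega_e$ for each pair $e$. We then bound the remainder on $e$ from below by the rank-one projection onto $\omega_e$. By symmetry, the resulting finite problem depends on only two numbers: the inner product $a$ for overlapping pairs, and the inner product $b$ for disjoint pairs.

**KMP is the worst case.** For Kac's unitary walk, a computation on $\mathrm U(3)$ gives $a\ge1/6$, and commutation gives $b\ge0$. These are the two inequalities that Caputo [Cap08] uses on the complete graph. For two-particle KMP both are equalities, and the rank-one bound loses nothing. It remains to compare the two finite problems coefficient by coefficient.

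### 1.3 Discussion and Future Work

- Our results concern spectral gaps. They do not give diamond-norm bounds uniform in $t$, as [CLQ+26] do for the symmetric subspace.
- We do not prove Caputo's conjecture, so the hypergraph case of the Alon–Puder conjecture remains conditional.
- One coefficient inequality fails when $d=4$. We repair this for graphs with $\alpha=1$. Hypergraphs on four vertices and the group $\mathrm{SO}(4)$ are not covered.

**Organization.** Section 2 fixes notation, and Section 3 defines the systems we study. Section 4 proves the comparison principle, and Section 5 applies it to Kac's walk. Section 6 treats general redistribution laws. Appendix A handles four vertices.

## 2 Preliminaries

**Graphs and hypergraphs.** We assume $d\ge3$, since for $d=2$ a single update reaches equilibrium. A weighted hypergraph $G$ assigns a rate $c_B\ge0$ to each $B\subseteq[d]$ with $|B|\ge2$. We always assume that the sets of positive rate connect $[d]$. We call $G$ a graph if only pairs have positive rate. The letter $e$ denotes a pair, and $K_d$ is the complete graph with unit rates.

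For a graph, define the symmetric matrix $\mathcal L$ by
$$v^{\mathsf T}\mathcal Lv=\tfrac12\sum_{i<j}c_{ij}(v_i-v_j)^2 .$$
Let $\gamma$ be its smallest nonzero eigenvalue and $\mathcal L^+$ its pseudoinverse. The mean effective resistance between distinct vertices is $\bar R=\operatorname{tr}(\mathcal L^+)/(d-1)\le1/\gamma$.

**The block shuffle.** Let $S_B$ be the average of the permutations of $B$, taken in the group algebra of $\mathcal S_d$. Put
$$H_{\rm Sh}=\sum_Bc_B(1-S_B),$$
and let $\mathrm{gap}_{\rm Sh}$ be its smallest nonzero eigenvalue in the regular representation. In every unitary representation of $\mathcal S_d$, we have $H_{\rm Sh}\succeq\mathrm{gap}_{\rm Sh}$ on the orthogonal complement of the invariant vectors.

**Fact 2.1** ([CLR10]). *On every connected weighted graph, $\mathrm{gap}_{\rm Sh}=\gamma$.*

**Functions on pairs.** Let $V$ be the space of complex functions on pairs, with the counting inner product. It is the orthogonal sum of three $\mathcal S_d$-invariant subspaces:

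- $V_0$ consists of the constants;
- $V_1$ consists of the functions $g(ij)=u_i+u_j$ with $\sum_iu_i=0$;
- $V_2$ consists of the functions with $\sum_{j\neq i}g(ij)=0$ for every $i$.

Their dimensions are $1$, $d-1$ and $d(d-3)/2$. We write $g=g_0+g_1+g_2$ for the decomposition, $\bar g$ for the value of $g_0$, and $g(B)=\sum_{e\subseteq B}g(e)$. The following standard eigenvalues can be checked directly.

**Fact 2.2.** *Consider the matrix on $V$ with entry $1$ on the diagonal, $a$ for pairs sharing one vertex, and $b$ for disjoint pairs. It acts on $V_0,V_1,V_2$ by the scalars*
$$\Gamma_0=1+2(d-2)a+\tbinom{d-2}2b,\qquad \Gamma_1=1+(d-4)a-(d-3)b,\qquad \Gamma_2=1-2a+b .$$
*The operator $\sum_e(1-S_e)$ acts on them by $0$, $d/2$ and $d-1$.*

When $d=3$, we have $V_2=0$ and set $b=0$. We also put
$$\Lambda_m=1+2(m-2)a+\tbinom{m-2}2b,$$
so that $\Lambda_2=1$ and $\Lambda_d=\Gamma_0$.

## 3 Exchange Systems

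### 3.1 Definition

**Definition 3.1.** An *exchange system* is a Hilbert space $\mathcal H$ with a unitary action of $\mathcal S_d$ and an orthogonal projection $P_e$ for each pair $e$, such that:

- **(E1)** $\sigma P_e\sigma^{-1}=P_{\sigma(e)}$ for every $\sigma\in\mathcal S_d$;
- **(E2)** the transposition of $e$ fixes every vector in the range of $P_e$;
- **(E3)** $P_e$ and $P_{e'}$ commute when $e$ and $e'$ are disjoint.

Let $P_B$ be the projection onto the vectors fixed by all $P_e$ with $e\subseteq B$. It is the strong limit of the powers of their average, so any bounded map that intertwines the $P_e$ also intertwines the $P_B$. Let $\mathcal F$ be the range of $P_{[d]}$, and define
$$h_e=1-P_e,\qquad H_G=\sum_Bc_B(1-P_B),\qquad H_\triangle=h_{12}+h_{13}+h_{23},$$
$$\mathrm{gap}(G)=\inf\{\langle\psi,H_G\psi\rangle:\ \psi\perp\mathcal F,\ \|\psi\|=1\}.$$
In our examples $-H_G$ is a Markov generator and $\mathcal F$ consists of the constants.

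### 3.2 The Two-Particle KMP Chain

**Definition 3.2.** For $\alpha>0$, let $\pi_\alpha(r)\propto\prod_i(\alpha)_{r_i}/r_i!$ on $\{r\in\mathbb N^d:\sum_ir_i=2\}$, where $(\alpha)_k$ is the rising factorial. The *two-particle KMP($\alpha$) chain* is the exchange system on $L^2(\pi_\alpha)$ in which $P_B$ is conditional expectation given $(r_k)_{k\notin B}$. Its gap is denoted $\mathrm{gap}_{{\rm KMP}(\alpha)}$. The case $\alpha=1$, where $\pi_\alpha$ is uniform, is the KMP chain.

On a graph, $H_G$ acts on linear functions of $r$ through $\mathcal L$. Hence $\mathrm{gap}_{{\rm KMP}(\alpha)}\le\gamma$.

We use the classical moment duality only for upper bounds.

**Lemma 3.3.** *Consider the process on the probability simplex in which an update of $\{i,j\}$ splits $v_i+v_j$ in $\mathrm{Beta}(\alpha,\alpha)$ proportions. There is a linear isomorphism from $L^2(\pi_\alpha)$ onto the homogeneous quadratic polynomials in $v$ that intertwines the updates and the permutations.*

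*Proof.* Put $D_r(v)=\prod_kv_k^{r_k}/(\alpha)_{r_k}$ and $m=r_i+r_j$. Updating $\{i,j\}$ in the variable $v$ replaces the factors at $i$ and $j$ by $(v_i+v_j)^m/(2\alpha)_m$, by the Beta integral. Updating in the variable $r$ has the same effect, by the binomial theorem. By reversibility, $f\mapsto\sum_r\pi_\alpha(r)f(r)D_r$ is the required map. ∎

## 4 Comparison with the KMP Chain

Throughout this section, fix an exchange system, a hypergraph $G$, and a number $0\le\lambda\le\mathrm{gap}_{\rm Sh}$.

### 4.1 Reduction to Functions on Pairs

Let $\Pi$ be the projection onto the $\mathcal S_d$-invariant vectors. By (E2), these include $\mathcal F$. Let $\mathcal I$ be the space of invariant vectors orthogonal to $\mathcal F$.

For nonzero $\varphi\in\mathcal I$, the norm $\|h_e\varphi\|$ does not depend on $e$, and it is positive because $\varphi\notin\mathcal F$. Define
$$\omega_e=\frac{h_e\varphi}{\|h_e\varphi\|},\qquad a=\langle\omega_{12},\omega_{13}\rangle,\qquad b=\langle\omega_{12},\omega_{34}\rangle .$$
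We have $\sigma\omega_e=\omega_{\sigma(e)}$, so $a$ and $b$ are real. The map $\Omega:V\to\mathcal H$ given by $\Omega g=\sum_eg(e)\omega_e$ commutes with $\mathcal S_d$. Its Gram matrix $\Omega^*\Omega$ is the matrix of Fact 2.2.

For $k=1,2$, let $Q_k(g)=\langle g_k,(H_{\rm Sh}-\lambda)g_k\rangle$, which is nonnegative. Define
$$F_{a,b}(g)=\sum_B\frac{c_B\,|g(B)|^2}{\binom{|B|}2\Lambda_{|B|}}+\frac{Q_1(g)}{\Gamma_1}+\frac{Q_2(g)}{\Gamma_2}-\frac{\lambda\|g_0\|^2}{\Gamma_0}.\tag{1}$$
The term $Q_k/\Gamma_k$ is omitted when $g_k=0$. For $g$ in the range of $\Omega^*$, the condition $g_k\ne0$ implies $\Gamma_k>0$. On a graph, the first sum in (1) is
$$C(g):=\sum_ec_e|g(e)|^2 .$$

**Lemma 4.1.** *Suppose that for every nonzero $\varphi\in\mathcal I$, the corresponding form $F_{a,b}$ is nonnegative on the range of $\Omega^*$. Then $\mathrm{gap}(G)\ge\lambda$.*

*Proof.* By (E2), the range of $P_B$ lies in the range of $S_B$. Hence $S_B-P_B$ is an orthogonal projection, and
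$$\langle\psi,(H_G-\lambda)\psi\rangle=\sum_Bc_B\|(S_B-P_B)\psi\|^2+\langle\psi,(H_{\rm Sh}-\lambda)\psi\rangle.\tag{2}$$
We must show that this is nonnegative for $\psi\perp\mathcal F$. That is immediate if $\Pi\psi=0$.

The operator $H_{K_d}=\sum_eh_e$ commutes with $\mathcal S_d$ and has kernel $\mathcal F$. It is therefore injective and self-adjoint on $\mathcal I$, and has dense range there. By continuity, we may assume that
$$\Pi\psi=\sum_eh_e\varphi\qquad\text{for some nonzero }\varphi\in\mathcal I .$$
Build $\Omega$ from this $\varphi$, and let $g=\Omega^*\psi$.

The vector $\omega_B=\sum_{e\subseteq B}\omega_e$ is fixed by $S_B$ and annihilated by $P_B$. So it lies in the range of $S_B-P_B$. It is nonzero because $\langle\omega_B,\varphi\rangle>0$, and its squared norm is $\binom{|B|}2\Lambda_{|B|}$. Therefore
$$\|(S_B-P_B)\psi\|^2\ge\frac{|\langle\omega_B,\psi\rangle|^2}{\|\omega_B\|^2}=\frac{|g(B)|^2}{\binom{|B|}2\Lambda_{|B|}}.\tag{3}$$

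Next, let $\mathcal K$ be the range of $\Omega$, and write $\psi=\psi'+\psi''$ with $\psi'\in\mathcal K$ and $\psi''\perp\mathcal K$. Both $\mathcal K$ and $\mathcal K^\perp$ are preserved by $\mathcal S_d$, and hence by $H_{\rm Sh}$ and $\Pi$. Our choice of $\varphi$ gives $\Pi\psi\in\mathcal K$, so $\Pi\psi''=0$. It follows that $\langle\psi'',(H_{\rm Sh}-\lambda)\psi''\rangle\ge0$.

Since $\psi'=\sum_k\Omega g_k/\Gamma_k$, with zero terms omitted, we obtain
$$\langle\psi,(H_{\rm Sh}-\lambda)\psi\rangle\ge\langle\psi',(H_{\rm Sh}-\lambda)\psi'\rangle=\frac{Q_1(g)}{\Gamma_1}+\frac{Q_2(g)}{\Gamma_2}-\frac{\lambda\|g_0\|^2}{\Gamma_0}.\tag{4}$$
By (3) and (4), the quantity (2) is at least $F_{a,b}(g)\ge0$. ∎

For two-particle KMP the reduction is exact. Put
$$a_*=\frac{\alpha}{2(2\alpha+1)},\qquad\text{so that}\qquad1+2a_*=\frac{3\alpha+1}{2\alpha+1}.$$

**Lemma 4.2.** *If also $\lambda\le\mathrm{gap}_{{\rm KMP}(\alpha)}$, then $F_{a_*,0}(g)\ge0$ for every $g\in V$.*

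*Proof.* In the two-particle chain, let $\varphi$ be the centered indicator that the particles share a vertex. A state with a doubly occupied vertex has weight proportional to $\alpha+1$. Every other state has weight proportional to $2\alpha$.

The function $h_{ij}\varphi$ is supported on the three states with both particles in $\{i,j\}$. Up to a common factor, it equals $\alpha$ on the two doubly occupied states and $-(\alpha+1)$ on the third. Thus $b=0$ and
$$a=\frac{(\alpha+1)\alpha^2}{2(\alpha+1)\alpha^2+2\alpha(\alpha+1)^2}=a_* .$$
All three $\Gamma_k$ are then positive. So every $g\in V$ equals $\Omega^*\psi$ for some $\psi\in\mathcal K$, and this $\psi$ is orthogonal to the constants. For such $\psi$, (4) is an equality.

Now fix the configuration outside $B$. The permutations of $B$ act transitively on its completions unless both particles lie in $B$, in which case there are two orbits. Hence $S_B-P_B$ has rank one, and (3) is also an equality. We conclude that $F_{a_*,0}(g)=\langle\psi,(H_G-\lambda)\psi\rangle\ge0$. ∎

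### 4.2 The Comparison Theorem

**Theorem 4.3.** *Let $0<\alpha\le1$, and suppose an exchange system satisfies*
$$H_\triangle^2\succeq\frac{3\alpha+1}{2\alpha+1}\,H_\triangle .$$
*Let $G$ be a connected weighted hypergraph. Assume either that $d\ne4$, or that $\alpha=1$ and $G$ is a graph. Then*
$$\mathrm{gap}(G)\ge\min\{\mathrm{gap}_{{\rm KMP}(\alpha)},\ \mathrm{gap}_{\rm Sh}\}.$$
*If $G$ is a graph, the minimum equals $\mathrm{gap}_{{\rm KMP}(\alpha)}$.*

*Proof.* The last statement follows from Fact 2.1 and $\mathrm{gap}_{{\rm KMP}(\alpha)}\le\gamma$. Let $\lambda$ be the minimum, and fix a nonzero $\varphi\in\mathcal I$. Writing $\epsilon=\|h_{12}\varphi\|^2$, we have
$$\|H_\triangle\varphi\|^2=3\epsilon(1+2a),\qquad\langle\varphi,H_\triangle\varphi\rangle=3\epsilon,\qquad\epsilon b=\|h_{12}h_{34}\varphi\|^2 .$$
The last identity, which is needed only for $d\ge4$, uses (E3). Therefore
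$$a\ge a_*,\qquad b\ge0.\tag{5}$$

The case $d=4$ is completed in Appendix A, so assume $d\neq4$. A star will denote evaluation at $(a_*,0)$. We claim that
$$\ell/\Gamma_0\le\ell^*/\Gamma_0^*\qquad\text{for each }\ell\in\{\Lambda_2,\dots,\Lambda_d,\Gamma_1,\Gamma_2\}.\tag{6}$$
Each such $\ell$ has the form $1+ua+vb$ with $u\le2(d-2)$, and $\ell^*>0$. Expanding gives
$$\ell^*\Gamma_0-\ell\,\Gamma_0^*=(a-a_*)\bigl(2(d-2)-u\bigr)+b\Bigl(\tbinom{d-2}2\ell^*-v\,\Gamma_0^*\Bigr).$$
The first term is nonnegative by (5). The second vanishes if $d=3$. For $d\ge5$, we check that $v\,\Gamma_0^*\le\binom{d-2}2\ell^*$ in each case.

- For $\ell=\Gamma_1$, we have $v<0$.
- For $\ell=\Lambda_m$, we have
$$\frac{\binom{m-2}2}{\binom{d-2}2}\le\frac{m-2}{d-2}\le\frac{1+2(m-2)a_*}{1+2(d-2)a_*}.$$
- For $\ell=\Gamma_2$, we have $v=1$. Since $a_*\le1/6$ and $d\ge5$,
$$\Gamma_0^*\le\frac{d+1}3\le\frac{(d-2)(d-3)}3\le\binom{d-2}2(1-2a_*).$$

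This proves (6). Now multiply (1) by $\Gamma_0$. The negative term becomes $-\lambda\|g_0\|^2$, which does not depend on $(a,b)$. By (6), every other term is at least its starred counterpart. Hence, on the range of $\Omega^*$,
$$\Gamma_0F_{a,b}(g)\ge\Gamma_0^*F_{a_*,0}(g)\ge0,$$
where the last step is Lemma 4.2. Lemma 4.1 finishes the proof. ∎

## 5 The Spectral Gap of Kac's Walk

### 5.1 The Unitary Group

At rate $c_B$, Kac's walk on $\mathrm U(d)$ multiplies on the left by a Haar-random unitary acting on the coordinates in $B$. Let permutation matrices act on $L^2(\mathrm U(d))$ by left translation, and let $P_e$ average over the copy of $\mathrm U(2)$ on $e$. This is an exchange system. The copies of $\mathrm U(2)$ inside $B$ generate $\mathrm U(B)$, so $-H_G$ is the generator of the walk.

The three-site bound is a mean-field statement [AP26]. We include a proof by the method of [CCL03].

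**Lemma 5.1.** *In every unitary representation of $\mathrm U(3)$, we have $H_\triangle^2\succeq\frac43H_\triangle$.*

*Proof.* It suffices to show $P_{12}+P_{13}+P_{23}\preceq5/3$ in each nontrivial irreducible representation. If there is no nonzero $\mathrm U(2)$-fixed vector, this sum vanishes. Otherwise, Frobenius reciprocity embeds the representation in the mean-zero functions on the unit sphere of $\mathbb C^3$. There the three projections are the conditional expectations given $z_1$, $z_2$ and $z_3$.

Define the self-adjoint operator $Kf(z)=\mathbb E[f(z_2)\mid z_1=z]$. The nonzero spectrum of the sum of the projections is that of the $3\times3$ operator matrix with $1$ on the diagonal and $K$ elsewhere. Its eigenvalues are $1+2\rho$ and $1-\rho$, where $\rho$ ranges over the eigenvalues of $K$ on mean-zero functions.

The operator $K$ annihilates functions of nonzero angular frequency, and it sends $|z|^{2k}$ to $(1-|z|^2)^k/(k+1)$. So $\rho$ is either $0$ or $(-1)^k/(k+1)$ with $k\ge1$. Thus $-1/2\le\rho\le1/3$, and both eigenvalues are at most $5/3$. ∎

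**Theorem 5.2.** *For every connected weighted graph, $\mathrm{gap}_{\rm Kac}=\mathrm{gap}_{\rm KMP}$. For every connected weighted hypergraph with $d\ne4$,*
$$\mathrm{gap}_{\rm Kac}=\min\{\mathrm{gap}_{\rm KMP},\mathrm{gap}_{\rm Sh}\}.$$

*Proof.* The lower bounds follow from Lemma 5.1 and Theorem 4.3 with $\alpha=1$.

The upper bounds come from two embeddings known from [AP26]. First, the variables $v_i=|U_{i1}|^2$ evolve by uniform splitting. By Lemma 3.3, $\mathrm{gap}_{\rm KMP}$ is an eigenvalue of $H_G$.

Second, the functions $\overline{\det U}\prod_iU_{i,\sigma(i)}$, for $\sigma\in\mathcal S_d$, span a copy of the regular representation of $\mathcal S_d$. For Haar-random $W$ acting on $\{i,j\}$,
$$\mathbb E\bigl[\overline{\det W}\,(WU)_{ik}(WU)_{jl}\bigr]=\tfrac12(U_{ik}U_{jl}-U_{jk}U_{il}).$$
Hence $P_e=S_e$ on this span, and so $P_B=S_B$ there. Thus $\mathrm{gap}_{\rm Sh}$ is also an eigenvalue of $H_G$. Both eigenvalues are positive, so both bound the gap from above. ∎

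Let $\Phi^t_s(X)=\mathbb E[U_s^{\otimes t}XU_s^{\dagger\otimes t}]$, where $U_s$ is the walk at time $s$ started from the identity. Let $\Phi^t_{\rm Haar}$ be the Haar twirl, and let $\|\cdot\|_{2\to2}$ be the norm induced by the Hilbert–Schmidt norm.

**Corollary 5.3.** *For every connected weighted graph, every $t\ge2$ and every $s\ge0$,*
$$\|\Phi^t_s-\Phi^t_{\rm Haar}\|_{2\to2}=e^{-s\,\mathrm{gap}_{\rm KMP}}.$$
*The norm is attained by an operator supported on the symmetric subspace.*

*Proof.* The twirl is $e^{-sH_G}$ in the conjugation representation. Every irreducible representation occurs in $L^2(\mathrm U(d))$, so Theorem 5.2 gives the upper bound.

Send an operator $X$ on the symmetric subspace to the function $z\mapsto\langle z^{\otimes t},Xz^{\otimes t}\rangle$ on the sphere. This map is equivariant, and for $t\ge2$ its image contains all quadratic polynomials in the $|z_i|^2$. So the eigenvalue $\mathrm{gap}_{\rm KMP}$ occurs among these operators. ∎

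### 5.2 The Orthogonal Group

Kac's walk on $\mathrm{SO}(d)$ rotates the coordinate plane of $e$ by a uniform angle at rate $c_e$.

**Theorem 5.4.** *For every connected weighted graph with $d\ne4$, Kac's walk on $\mathrm{SO}(d)$ has spectral gap $\mathrm{gap}_{{\rm KMP}(1/2)}$.*

*Proof.* The squared entries of a column evolve by $\mathrm{Beta}(1/2,1/2)$ splitting, so Lemma 3.3 gives the upper bound.

For the lower bound, let $\mathcal D$ be the group of diagonal sign matrices of determinant one. It normalizes each rotation subgroup, so it commutes with every $P_e$. Decompose $L^2(\mathrm{SO}(d))$ according to the characters of $\mathcal D$.

A nontrivial character is the product of the signs over a nonempty proper subset $A\subset[d]$. If $e$ joins $A$ to its complement, the rotation by $\pi$ in the plane of $e$ acts as $-1$ on this component. Hence $P_e=0$ there, and $H_G$ is at least the total rate $c(A,A^{\mathsf c})$ across the cut. Testing $\mathcal L$ on the indicator of $A$ gives
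$$\gamma\le\frac{d\,c(A,A^{\mathsf c})}{2|A|(d-|A|)}\le c(A,A^{\mathsf c}).$$
So $H_G\succeq\gamma\ge\mathrm{gap}_{{\rm KMP}(1/2)}$ on this component.

On the $\mathcal D$-invariant component, the signed permutation matrices of determinant one induce an action of $\mathcal S_d$. This is an exchange system, because a rotation by $\pi/2$ represents a transposition.

The irreducible representation of $\mathr{SO}(3)$ of degree $\ell\ge1$ has a one-dimensional fixed space for each coordinate axis. The normalized zonal harmonics spanning these spaces have pairwise inner product $\rho$, the value at zero of the Legendre polynomial of degree $\ell$. Since $-1/2\le\rho\le3/8$, the sum of the three projections is at most $\max\{1+2\rho,1-\rho\}\le7/4$. Thus $H_\triangle^2\succeq\frac54H_\triangle$, and Theorem 4.3 applies with $\alpha=1/2$. ∎

### 5.3 The Parallel Kac's Walk

One step of the parallel walk [LQS+26, CLQ+26] applies independent Haar unitaries on the pairs of a fixed perfect matching $\mathcal M$, followed by a uniform permutation. Let $\Phi^{t,k}$ be the $t$-fold twirl after $k$ steps.

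**Proposition 5.5.** *For even $d\ge6$, all $t\ge2$ and all $k\ge1$,*
$$\|\Phi^{t,k}-\Phi^t_{\rm Haar}\|_{2\to2}=\Bigl(\frac{2(d-2)}{3(d-1)}\Bigr)^{k-1/2}.$$

*Proof.* Work on $\mathcal F^\perp$ in the conjugation representation, and put $W=\prod_{e\in\mathcal M}P_e$. The left side is $\|(\Pi W)^k\|=\|\Pi W\Pi\|^{k-1/2}$. By density, it suffices to test $\Pi W\Pi$ on vectors $\psi=\sum_e\omega_e$ built from some $\varphi\in\mathcal I$.

The vector $\chi=\sum_{e\in\mathcal M}\omega_e$ is annihilated by $W$. Therefore
$$\frac{\|(1-W)\psi\|^2}{\|\psi\|^2}\ge\frac{|\langle\chi,\psi\rangle|^2}{\|\chi\|^2\|\psi\|^2}=\frac{\Gamma_0}{(d-1)\bigl(1+(\frac d2-1)b\bigr)}\ge\frac{d+1}{3(d-1)}.$$
For the last step, (5) gives $\Gamma_0\ge\frac{d+1}3+(d-3)(\frac d2-1)b$, and $d-3\ge\frac{d+1}3$.

In the two-particle KMP chain, $b=0$ and each $h_e\psi$ is the same multiple of $\omega_e$. These vectors have disjoint supports for $e\in\mathcal M$, so $(1-W)\psi$ is a multiple of $\chi$. Both inequalities are then equalities. As in Corollary 5.3, this chain occurs for every $t\ge2$. Hence $\|\Pi W\Pi\|=1-\frac{d+1}{3(d-1)}$. ∎

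## 6 Aldous's Identity for General Redistribution Laws

### 6.1 From the Complete Graph to an Arbitrary Graph

The next lemma expresses the energy of a function on pairs as a sum of one-particle energies.

**Lemma 6.1.** *For every real $g\in V$, there is a symmetric $d\times d$ matrix $M$ with zero row sums such that, on every graph,*
$$\operatorname{tr}(M\mathcal LM)=C(g)+\tfrac2d\langle g_1,H_{\rm Sh}g_1\rangle+\langle g_2,H_{\rm Sh}g_2\rangle .$$
*Moreover, $\operatorname{tr}M=-(d-1)\bar g$ and $\operatorname{tr}M^2=\frac2d\|g_0\|^2+\frac4d\|g_1\|^2+2\|g_2\|^2$.*

*Proof.* Write $g_1(ij)=u_i+u_j$ and $\eta=2/d$. Set
$$M_{ij}=\frac{\bar g}d+\eta(u_i+u_j)+g_2(ij)\quad(i\ne j),\qquad M_{ii}=-\frac{d-1}d\bar g-2(1-\eta)u_i .$$
The row sums and the trace are as stated. For $e=\{i,j\}$,
$$M_{ij}-M_{ii}=g(e)+(1-\eta)(u_i-u_j).$$
Also, $\langle g,(1-S_e)g\rangle=\frac12\sum_{k\notin e}(g(ik)-g(jk))^2$. Since the spaces $V_k$ are orthogonal and invariant,
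$$\tfrac12\sum_k(M_{ik}-M_{jk})^2=g(e)^2+(1-\eta)^2(u_i-u_j)^2+\eta^2\langle g_1,(1-S_e)g_1\rangle+\langle g_2,(1-S_e)g_2\rangle .$$
Here $\langle g_1,(1-S_e)g_1\rangle=\frac{d-2}2(u_i-u_j)^2$ and $\eta^2+\frac{2(1-\eta)^2}{d-2}=\frac2d$. Summing with weights $c_e$ proves the first identity. Applying it to $K_d$ and using Fact 2.2 gives the formula for $\operatorname{tr}M^2$. ∎

**Theorem 6.2.** *Suppose (E1) and (E2) hold and $\mathrm{gap}(K_d)\ge\mu d$ for some $\mu>0$. Then every connected weighted graph $G$ satisfies*
$$\mathrm{gap}(G)\ge\min\Bigl\{\gamma,\ \frac{\mu}{3\bar R}\Bigr\}.$$

*Proof.* Let $\lambda$ be the minimum. We apply Lemma 4.1, which did not use (E3). Fix a nonzero $\varphi\in\mathcal I$. Then
$$\Gamma_0=\frac{\|H_{K_d}\varphi\|^2}{\langle\varphi,H_{K_d}\varphi\rangle}\ge\mu d .$$
The Gram matrix is positive semidefinite with trace $\binom d2$. Counting multiplicities gives $\Gamma_1\le d/2$, and $\Gamma_2\le\frac{d-1}{d-3}\le3$ when $d\ge4$. Thus
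$$F_{a,b}(g)\ge\frac13\Bigl(C(g)+\frac2dQ_1(g)+Q_2(g)\Bigr)-\frac{\lambda}{\mu d}\|g_0\|^2.\tag{7}$$

All these forms have real coefficients, so we may assume that $g$ is real. The columns of the matrix $M$ from Lemma 6.1 sum to zero, and $\mathcal L\succeq\lambda$ on such vectors. By that lemma and Cauchy–Schwarz,
$$C(g)+\frac2dQ_1(g)+Q_2(g)\ge\operatorname{tr}(M\mathcal LM)-\frac\lambda2\operatorname{tr}M^2\ge\frac12\operatorname{tr}(M\mathcal LM)\ge\frac{(\operatorname{tr}M)^2}{2\operatorname{tr}\mathcal L^+}=\frac{\|g_0\|^2}{d\bar R}.$$
So the right side of (7) is nonnegative. ∎

### 6.2 Log-Concave Exchange Models

Let $w$ be a log-concave probability density on $\mathbb R$, and let $\rho$ lie in the interior of its support. Let $\pi$ be the probability measure on $\{x\in\mathbb R^d:\sum_ix_i=d\rho\}$ with density proportional to $\prod_iw(x_i)$. Taking $P_e$ to be conditional expectation given $(x_k)_{k\notin e}$ defines an exchange system on $L^2(\pi)$. The exponential density gives the continuous KMP process.

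The proof below uses a quantitative form of Efron's monotonicity theorem [Efr65], followed by a second-moment calculation like the one for KMP in [CLQ+26].

**Lemma 6.3.** *For this system, $\mathcal F$ consists of the constants and $\mathrm{gap}(K_d)\ge(d+1)/6$.*

*Proof.* We prove the Poincaré inequality with this constant. For a fixed bounded function, both of its sides are continuous in $\pi$ under total variation. Convolving $w$ with Gaussians of vanishing variance gives measures converging to $\pi$ in total variation, by dominated convergence. We may therefore assume that $w=e^{-\Psi}$, with $\Psi$ smooth and convex and $\Psi''$ bounded.

Given $x_i+x_j=s$, the variable $Y=(x_i-x_j)/2$ has the even log-concave density $m(y)\propto w(s/2+y)w(s/2-y)$. Let $q(s,\tau)$ be its $\tau$-quantile, and put $\xi=\partial_sq$. We claim that
$$|\xi|\le|\tau-\tfrac12|.\tag{8}$$
The functions $\phi_\pm(y)=\pm\Psi'(s/2\pm y)$ are nondecreasing. Their sum is $-m'/m$, and their difference is even. For $\tau>1/2$, differentiating $\Pr[|Y|>q]=2(1-\tau)$ in $s$ gives
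$$4\xi\,m(q)=-\operatorname{Cov}\bigl((\phi_+-\phi_-)(|Y|),\ \mathbf 1_{|Y|>q}\bigr).$$
Each $\phi_\pm(|Y|)$ is nonnegatively correlated with the indicator. Hence
$$4|\xi|\,m(q)\le\operatorname{Cov}\bigl((\phi_++\phi_-)(|Y|),\ \mathbf 1_{|Y|>q}\bigr)=2m(q)-4m(0)(1-\tau)\le2m(q)(2\tau-1).$$
Since $\xi$ changes sign under $\tau\mapsto1-\tau$, this proves (8).

Realize an update by drawing $\tau$ uniformly. Its Jacobian replaces the coordinates $v_i,v_j$ of a tangent vector by $(\frac12\pm\xi)(v_i+v_j)$. By (8), their expected sum of squares is at most $\frac23(v_i+v_j)^2$. When $\sum_iv_i=0$,
$$\sum_{i<j}\Bigl(v_i^2+v_j^2-\frac23(v_i+v_j)^2\Bigr)=\frac{d+1}3\|v\|^2 .$$
Let $\delta=\frac{d+1}3/\binom d2$. The kernel $\mathsf P=\binom d2^{-1}\sum_eP_e$ therefore contracts Lipschitz constants by a factor $\sqrt{1-\delta}\le1-\delta/2$.

Since $\pi$ has a finite second moment, every Lipschitz $f$ satisfies $\|\mathsf P^kf-\pi(f)\|_2=O((1-\delta/2)^k)$. Such functions are dense, so the spectral theorem shows that $\mathsf P$ has gap at least $\delta/2$. ∎

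**Corollary 6.4.** *For every such $w$ and $\rho$, and every connected weighted graph,*
$$\min\{\gamma,\ 1/(18\bar R)\}\le\mathrm{gap}(G)\le\gamma .$$
*In particular, on the box $\{1,\dots,L\}^n$ with unit rates and $L\ge89n$, the gap is exactly $1-\cos(\pi/L)$.*

*Proof.* The lower bound follows from Theorem 6.2 with $\mu=1/6$. For the upper bound, $P_{ij}x_i=(x_i+x_j)/2$, so $H_G$ acts on linear functions through $\mathcal L$.

On the box, $\gamma=1-\cos(\pi/L)\le\pi^2/(2L^2)$. Effective resistance is at most graph distance, so $\bar R\le nL$. Hence $\gamma\bar R\le1/18$ when $L\ge89n$. ∎

## A Graphs on Four Vertices

We complete the proof of Theorem 4.3 when $d=4$, $\alpha=1$ and $G$ is a graph. Inequality (6) can now fail for $\Gamma_2$, so we supplement Lemma 4.2 with a second inequality.

**Lemma A.1.** *If $d=4$ and $0\le\lambda\le\gamma$, then every $g\in V$ satisfies*
$$2C(g)+Q_1(g)+\tfrac85Q_2(g)\ge\lambda\|g_0\|^2 .$$

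*Proof.* We may assume that $g$ is real and nonzero. Put
$$D_e=\langle g_2,(1-S_e)g_2\rangle,\qquad N=\|g_0\|^2+\|g_1\|^2+4\|g_2\|^2,\qquad N'=\|g_0\|^2+\tfrac85\|g_2\|^2\le N .$$
By Lemma 6.1, the inequality $\operatorname{tr}(M\mathcal LM)\ge\lambda\operatorname{tr}M^2$ reads
$$\sum_ec_e\bigl(g(e)^2+D_e\bigr)+\tfrac12Q_1(g)\ge\tfrac12\lambda N.\tag{9}$$
We claim that every pair $e$ satisfies
$$N\bigl(2g(e)^2+\tfrac85D_e\bigr)\ge2N'\bigl(g(e)^2+D_e\bigr).\tag{10}$$
Multiplying (9) by $2N'/N$ and applying (10) then gives
$$2C(g)+\tfrac85\sum_ec_eD_e+Q_1(g)\ge\lambda N',$$
which is the lemma.

To prove (10), write $y=g(e)$, $z=g_1(e)$, $x=g_2(e)$, $r=z+x$ and $D=D_e$. On complementary pairs, $g_1$ takes opposite values and $g_2$ takes equal values. The three values $x,x',x''$ of $g_2$ sum to zero, and $D=(x'-x'')^2$. Hence
$$\|g_0\|^2=6(y-r)^2,\qquad\|g_1\|^2\ge2z^2,\qquad\|g_2\|^2=3x^2+D .$$
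In particular, Cauchy–Schwarz gives $\|g_1\|^2+2\|g_2\|^2\ge\frac32r^2+2D$. The left side of (10) minus the right side is therefore
$$\begin{aligned}
&2y^2\Bigl(\|g_1\|^2+\tfrac{12}5\|g_2\|^2\Bigr)+\tfrac85D\Bigl(\|g_1\|^2+2\|g_2\|^2\Bigr)-\tfrac25D\|g_0\|^2\\
&\qquad\ge\bigl(2y^2+\tfrac85D\bigr)\bigl(\tfrac32r^2+2D\bigr)-\tfrac{12}5D(y-r)^2\\
&\qquad=3\bigl(yr+\tfrac45D\bigr)^2+\tfrac{32}{25}D^2+\tfrac85Dy^2\ \ge\ 0 .
\end{aligned}$$
This proves (10). ∎

*Completion of the proof of Theorem 4.3.* Here $\lambda=\mathrm{gap}_{\rm KMP}\le\gamma$. Lemma 4.2, multiplied by $\Gamma_0^*=5/3$, states that
$$\tfrac53C(g)+\tfrac53Q_1(g)+\tfrac52Q_2(g)\ge\lambda\|g_0\|^2.\tag{11}$$
By (5), $a\ge1/6$ and $b\ge0$. Also $b\le1$, since $b$ is an inner product of unit vectors. Thus, whenever the denominators are positive,
$$\Gamma_0\ge\frac53+b,\qquad\frac{\Gamma_0}{\Gamma_1}\ge\frac53,\qquad\frac{\Gamma_0}{\Gamma_2}\ge\frac{5+3b}{2+3b}\ge\max\Bigl\{\frac85,\ \frac52-\frac94b\Bigr\}.$$

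Let $\theta=\min\{1,3b\}$. Add $1-\theta$ times (11) to $\theta$ times Lemma A.1. The resulting coefficients of $C$, $Q_1$ and $Q_2$ are
$$\frac53+\frac\theta3,\qquad\frac53-\frac{2\theta}3,\qquad\max\Bigl\{\frac85,\ \frac52-\frac{27}{10}b\Bigr\}.$$
These are at most $\Gamma_0$, $\Gamma_0/\Gamma_1$ and $\Gamma_0/\Gamma_2$, respectively. Hence $\Gamma_0F_{a,b}(g)\ge0$ on the range of $\Omega^*$, and Lemma 4.1 applies. ∎
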